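# The value-oracle threshold of non-monotone k-submodular maximization with knapsack constraints and one matroid constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $k$-submodular function assigns values to partial labelings of a ground set with $k$ labels. We consider the maximization of a nonnegative, not necessarily monotone, $k$-submodular function subject to one matroid and $d$ knapsack constraints, for fixed $k\ge2$ and $d$. We characterize the best approximation ratio $\alpha_k$ in the value oracle model and show that it does not depend on $d$. For fixed $\varepsilon>0$, a randomized algorithm achieves $\alpha_k-\varepsilon$ with polynomially many queries. It runs in polynomial time after a preprocessing step that does not read the instance and takes time $n^{O(\log n)}$. The ratio $\alpha_k+\varepsilon$ requires exponentially many queries, even for a partition matroid alone. Without constraints, the whole algorithm is polynomial and comes within $\varepsilon$ of the corresponding threshold $\beta_k$, which we show to be computable. This covers the open cases $k=3$ and $k=4$, although we obtain no closed form for them. We also prove $\beta_3<0.576$, so the monotone ratio $3/5$ cannot be reached without monotonicity.

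**Keywords** $k$-Submodularity · Knapsack constraint · Matroid constraint · Approximation threshold · Symmetry gap

**Mathematics Subject Classification** 90C27 · 68W25 · 68Q17

## 1 Introduction

Let $G$ be a ground set with $n\ge2$ elements, and let $(k+1)^G$ be the family of tuples $\mathbf x=(X_1,\dots,X_k)$ of disjoint subsets of $G$. We call $\mathbf x$ a labeling. The elements of $X_i$ have label $i$, and the elements outside the support $U(\mathbf x)=\bigcup_iX_i$ have label $0$. Put

$$\mathbf x\sqcap\mathbf y:=(X_i\cap Y_i)_{i\in[k]},\qquad \mathbf x\sqcup\mathbf y:=\Big((X_i\cup Y_i)\setminus\bigcup_{j\ne i}(X_j\cup Y_j)\Big)_{i\in[k]}.$$

Following Huber and Kolmogorov (2012), a function $f$ on $(k+1)^G$ is $k$-submodular if all labelings satisfy

$$f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\sqcup\mathbf y)+f(\mathbf x\sqcap\mathbf y).$$

The case $k=1$ is ordinary submodularity.

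Guarantees for maximizing such functions have mostly been proved one constraint at a time, and they weaken when constraints are combined. We ask what the best possible ratio is, and whether intersecting knapsacks with a matroid lowers it.

### 1.1 Related work

For monotone submodular functions, the ratio $1-1/e$ is attainable under a knapsack constraint (Sviridenko 2004) and under a matroid constraint (Calinescu et al. 2011). Chekuri et al. (2010) obtained $1-1/e-\varepsilon$ under a matroid and a fixed number of knapsacks. For non-monotone functions, Feige et al. (2011) proved an oracle barrier of $1/2$. Vondrák (2013) developed their argument into the symmetry gap method.

The closest work to ours is the recent preprint arXiv:2612.50790. It characterizes the threshold for nonnegative DR-submodular maximization under down-closed constraints, using linear programming duality between balanced tests and algorithms. Matching an algorithm to a lower bound without evaluating the ratio is also familiar from Raghavendra (2008).

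For unconstrained $k$-submodular maximization, Ward and Živný (2016) obtained $1/3$. Iwata et al. (2016) obtained $1/2$ in general and $k/(2k-1)$ for monotone functions, and Chen (2026) proved the latter ratio optimal. Without monotonicity, Oshima (2021) obtained $(\sqrt{17}-3)/2>0.5615$ for $k=3$. Aggarwal (2026) approached the same ratio for $k=4$, and $k/(2k-1)$ for $k\ge5$. Since $1/2$ is optimal for $k=2$, the cases $k=3$ and $k=4$ were left open.

For non-monotone functions with constraints, Zhou et al. (2025) used a multilinear extension to obtain ratios close to $1/3$. Chen et al. (2026a) obtained $\sqrt2-1$ under a matroid. Aggarwal (2026) obtained $0.4456$ for $k=2$ and $0.4541$ for $k\ge3$, under a matroid or under a fixed number of knapsacks. Wang et al. (2026) reached $0.48$ for a matroid, and Chen et al. (2026b) reached $1/2-\varepsilon$ for a fixed number of knapsacks.

Our starting point is the work of Yu et al. (2023) on the intersection of a knapsack and $m$ matroids. Their non-monotone ratio is $\frac1{m+3}(1-e^{-(m+3)})$, which is about $0.245$ for $m=1$.

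### 1.2 Our contributions

Throughout, $k\ge2$, $d$ and $\varepsilon$ are fixed, and the constants in $O(\cdot)$ may depend on them. The objective is nonnegative and is given by a value oracle. Ratios refer to expected values. In Sect. 2.3 we define two constants $\alpha_k\le\beta_k$ by a variational formula. We prove the following.

- **One matroid and $d$ knapsacks.** The ratio $\alpha_k-\varepsilon$ is achieved with polynomially many queries (Theorem 2). The time is polynomial given a table that depends only on $n,k,\varepsilon$ and is computed in time $n^{O(\log n)}$. The ratio $\alpha_k+\varepsilon$ needs exponentially many queries, even for a partition matroid with boundedly many parts (Theorem 3).
- **Intersection costs nothing in the oracle model.** Every ratio achievable with subexponentially many queries on such partition matroids carries over, up to $\varepsilon$, to one matroid with $d$ knapsacks. With the result of Chen et al. (2026b), this gives $\alpha_k\ge1/2$ and $\alpha_2=1/2$ (Corollary 2).
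- **No constraint.** The threshold is $\beta_k$. The ratio $\beta_k-\varepsilon$ is achieved in polynomial time, including preprocessing (Corollary 1). The number $\beta_k$ can be computed to any precision (Theorem 4).
- **Three labels.** We prove $\beta_3<0.576$ (Theorem 5). The previous upper bound was the monotone threshold $3/5$.

The plan of pairing a symmetry gap with its dual is the one used in arXiv:2612.50790. That work concerns functions on a box. Our domain is a product of simplices, which has no largest point and is not closed under coordinatewise maxima. In addition, every modification of a function must preserve pairwise monotonicity. We handle this by rounding predictions on logarithmically many scales, with the rounding error moved into the optimal solution (Sect. 3.3), and by repairing nearly balanced polynomials (Lemma 6).

The step from a linear comparison inequality to an algorithm follows Pedramfar and Aggarwal (2024) and Aggarwal (2026).

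### 1.3 Organization

Section 2 collects notation and tools and defines the thresholds. Section 3 describes the algorithms, and Sect. 4 analyzes them. Section 5 proves the lower bounds and studies the values of the thresholds. Section 6 concludes. The lemmas that are not quoted from the literature are proved in the Appendix.

## 2 Preliminaries

### 2.1 k-Submodular function

Let $\mathbf 0$ be the empty labeling, and let $\mathbf 1_{v,i}$ give label $i$ to the single element $v$. For $v\notin U(\mathbf x)$, write $f_{\mathbf x}(\mathbf 1_{v,i})=f(\mathbf x\sqcup\mathbf 1_{v,i})-f(\mathbf x)$. Ward and Živný (2016) showed that $k$-submodularity is equivalent to the following two properties:

- *orthant submodularity*: $f_{\mathbf x}(\mathbf 1_{v,i})$ does not increase when further elements are labeled in $\mathbf x$;
- *pairwise monotonicity*: $f_{\mathbf x}(\mathbf 1_{v,i})+f_{\mathbf x}(\mathbf 1_{v,j})\ge0$ for distinct $i,j\in[k]$.

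Let $\Delta=\{y\in\mathbb R_+^k:|y|\le1\}$, where $|y|=\sum_iy_i$. We identify $y\in\Delta$ with a distribution on $\{0,\dots,k\}$ by putting $y_0=1-|y|$. The vertices of $\Delta$ are $\mathbf e_0=0$ and the unit vectors $\mathbf e_1,\dots,\mathbf e_k$. Labelings are thus the vertices of $\Delta^G$. For $y\in\Delta^G$ we write $|y|=(|y_v|)_{v\in G}$.

The multilinear extension $F(y)$ is the expected value of $f$ when each $v$ independently draws its label from $y_v$ (Zhou et al. 2025). It is a polynomial of degree at most $n$. Its partial derivative $\partial_{v,i}F(y)$ is the expectation of $f_{\mathbf x}(\mathbf 1_{v,i})$, where $\mathbf x$ is drawn on $G\setminus\{v\}$. Hence $F$ is admissible in the following sense.

**Definition 1** Let $T$ be a finite set. A function $\Phi$ on $\Delta^T$ with Lipschitz gradient is *admissible* if

- (A1) $\Phi\ge0$;
- (A2) all second partial derivatives of $\Phi$ are nonpositive almost everywhere;
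- (A3) $\partial_{t,i}\Phi+\partial_{t,j}\Phi\ge0$ for all $t\in T$ and distinct $i,j\in[k]$.

By (A2), the gradient is coordinatewise nonincreasing, and $\Phi$ is concave along nonnegative directions. By the chain rule, admissibility is preserved when each block of variables is replaced by a convex combination of new blocks and fixed points of $\Delta$.

**Lemma 1** *Let $\Phi$ be admissible, let $\mathbf o$ be a vertex of $\Delta^T$, and let $0<\eta\le1/2$. Suppose that every block $\theta_t$ of $\theta\in\Delta^T$ gives probability at least $1-\eta$ to the label of $t$ in $\mathbf o$. Then $\Phi(\theta)\ge(1-3\eta)\Phi(\mathbf o)$.*

Write $\|\cdot\|_\infty$ for the supremum norm. The next lemma is the multivariate Markov inequality of Wilhelmsen (1974).

**Lemma 2** *A polynomial $R$ of degree at most $n$ on a convex body of width $w$ satisfies $\|\nabla R\|_2\le4n^2\|R\|_\infty/w$ throughout the body.*

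The body $\Delta^T$ contains a cube of side $1/k$. On it we may therefore use the factor $\Lambda:=4kn^2$.

### 2.2 Knapsack and matroid constraints

Let $(G,\mathcal L)$ be a matroid given by an independence oracle. For $r\in[d]$, let $w^r\in\mathbb Q_+^G$ be weights and let $B_r\ge0$ be a budget. We study

$$\mathrm{OPT}=\max_{\mathbf x\in(k+1)^G}\{f(\mathbf x)\mid U(\mathbf x)\in\mathcal L,\ w^r(U(\mathbf x))\le B_r\text{ for all }r\in[d]\}.\tag{1}$$

We may assume $d\ge1$ by adding a knapsack with zero weights. We use the swap rounding of Chekuri et al. (2010).

**Lemma 3** *Given a point $y$ of a matroid polytope, one can sample in polynomial time an independent set $R$ such that:*

1. *$\Pr[v\in R]=y_v$ for all $v$, and $\Pr[v,v'\in R]\le y_vy_{v'}$ for $v\ne v'$;*
2. *for every submodular function $g$, the expectation of $g(R)$ is at least the multilinear extension of $g$ at $y$.*

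### 2.3 Balanced functions and the thresholds

A *profile* is a rational distribution $\pi$ on $\{0,\dots,k\}$. It describes a class of elements in which a fraction $\pi_j$ has the hidden label $j$. For a finite nonempty set $\Pi$ of profiles, put

$$T=\{(\pi,j):\pi\in\Pi,\ \pi_j>0\},\qquad D=|\Pi|,\qquad N=k|T|,\qquad p=\min_{(\pi,j)\in T}\pi_j.$$

A point $z\in\Delta^T$ labels the elements fractionally according to their class and their hidden label. A point $b\in\Delta^\Pi$ uses only the class. Define

$$\bar z_\pi=\sum_j\pi_jz_{\pi,j},\qquad(\iota b)_{\pi,j}=b_\pi,\qquad z^*_{\pi,j}=\mathbf e_j.$$

The points $\iota b$ form the *diagonal*, and $z^*$ is the hidden solution. We call $b$ *feasible* if $|b_\pi|\le|\pi|=1-\pi_0$ for all $\pi$. The *defect* of a function $\Phi$ on $\Delta^T$ is

$$E_{\pi,j}\Phi(b)=\nabla_{\pi,j}\Phi(\iota b)-\pi_j\sum_l\nabla_{\pi,l}\Phi(\iota b)\in\mathbb R^k.\tag{2}$$

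We call $\Phi$ *balanced* if its defect vanishes for every $b\in\Delta^\Pi$. This says that marginal values on the diagonal reveal nothing about hidden labels. Every differentiable function of $\bar z$ is balanced.

**Definition 2** With infima over all $\Pi$ and all balanced admissible $\Phi$ with $\Phi(z^*)>0$, put

$$\alpha_k=\inf\ \max_{b\text{ feasible}}\frac{\Phi(\iota b)}{\Phi(z^*)},\qquad\beta_k=\inf\ \max_{b\in\Delta^\Pi}\frac{\Phi(\iota b)}{\Phi(z^*)}.\tag{3}$$

Clearly $0\le\alpha_k\le\beta_k\le1$.

As an example, take $k=2$ and the single profile $(0,\frac12,\frac12)$. Write $z_{j,i}$ for the mass of label $i$ on hidden label $j$. Let $r=(z_{1,1}+z_{2,2})/2$ and $s=(z_{1,2}+z_{2,1})/2$. The function $r+s-2rs$ is admissible and balanced. It equals $1$ at $z^*$ and is at most $1/2$ on the diagonal, where $r=s$. Thus $\beta_2\le1/2$.

**Lemma 4** *There is a polynomial $q$ of $\bar z$ with $1\le q\le3D^2/p^2$, whose first partial derivatives in $z$ are at least $1$ and whose second partial derivatives are at most $-2$. Consequently, if $\Theta$ has Lipschitz gradient and violates each of (A1)–(A3) by at most $\delta$, then $\Theta+\delta q$ is admissible.*

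## 3 Algorithm overview

We first solve a fractional problem. Let $P\subseteq[0,1]^G$ be a down-closed rational polytope with a polynomial-time separation oracle. Suppose that $\zeta\mathbb 1\in P$ for some $\zeta\in[1/n,1]$, where $\mathbb 1$ is the all-ones vector. Suppose also that $0\le f\le1$. Put

$$Q=\{u\in\Delta^G:|u|\in P\}.$$

Fix $\eta\le1/24$ with $1/\eta$ an integer, and put $\xi=\eta/n$. Everything below remains valid when $n$ is only an upper bound on $|G|$.

### 3.1 Profiles and the table

The algorithm maintains a prediction $u\in Q$ of the optimal labeling. It groups the elements by rounding each $u_v$ to a profile.

**Algorithm 1** Profile$(u)$

**Require:** $u\in\Delta$
**Ensure:** A profile $\pi$

1. Let $s$ be the smallest number in $\{1,\frac12,\frac14,\dots\}$ with $s\ge\max\{|u|,\zeta\}$.
2. For $i\in[k]$, let $\pi_i$ be the smallest multiple of $\eta s/(4k)$ that is strictly larger than $(1-\eta)u_i$.
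3. **return** $\pi$, with $\pi_0=1-\sum_{i\in[k]}\pi_i$.

In Sects. 3 and 4, $\Pi$ is the set of possible outputs of Algorithm 1.

**Lemma 5** *We have $D=O(1+\log(1/\zeta))$ and $p\ge\eta\zeta/(4k)$. The output $\pi$ has positive entries and satisfies*

$$\pi_j\ge(1-\eta)u_j\quad(0\le j\le k),\qquad|\pi|\le(1-\tfrac\eta2)|u|+\tfrac\eta2\zeta.\tag{4}$$

Put

$$A=8D^2\Lambda^2/p^2,\qquad W=AN,\qquad H=\lceil2A\Lambda N/\xi\rceil.$$

These numbers are polynomial in $n$. A *grid point* of $\Delta^T$ or $\Delta^\Pi$ is a point whose coordinates are multiples of $1/H$. Let $\mathcal P$ be the set of polynomials on $\Delta^T$ of degree at most $n$ that satisfy (A1)–(A3) and $\Phi\le1$ at every grid point.

**Definition 3** A *table of value $a\in[0,1]$* consists of a distribution $\mu$ on the feasible grid points of $\Delta^\Pi$, and of vectors $\nu_{b,\pi,j}\in\mathbb R^k$ for all grid points $b\in\Delta^\Pi$ and all $(\pi,j)\in T$. We require $\|\nu\|_1\le W$ and

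$$a\,\Phi(z^*)\le\sum_b\mu_b\Phi(\iota b)+\sum_{b,\pi,j}\langle\nu_{b,\pi,j},E_{\pi,j}\Phi(b)\rangle+\xi\qquad\text{for all }\Phi\in\mathcal P.\tag{5}$$

In an *unconstrained table*, $\mu$ may use all grid points.

The preprocessing computes a table of maximum value. It uses neither $f$ nor $P$. Once its cumulative sums are stored, we can sample from it by binary search.

### 3.2 Learning algorithm and rounding

Given profiles $(\pi^v)_{v\in G}$ and $b\in\Delta^\Pi$, let $y^b\in\Delta^G$ be the point with $y^b_v=b_{\pi^v}$.

**Algorithm 2** Learn$(f,P)$

**Require:** $f$ with values in $[0,1]$, the polytope $P$, and a table $(\mu,\nu)$
**Ensure:** A point of $Q$

1. Set $u\leftarrow0$ and $\tau\leftarrow\lceil2kn^2W^2/\xi^2\rceil$.
2. **for** $t=1$ to $\tau$ **do**
   - (a) Set $\pi^v\leftarrow$ Profile$(u_v)$ for all $v$.
   - (b) Draw $b$ from $\mu$ and store the candidate $y^b$.
   - (c) Set $c_{v,j}\leftarrow0$ for all $v$ and $0\le j\le k$. Draw an index $(b',\pi,j,i)$ with probability $|\nu_{b',\pi,j,i}|/W$. With the remaining probability, skip (d).
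   - (d) Draw a labeling $\mathbf x$ from $y^{b'}$. For every $v$ with $\pi^v=\pi$, set $c_{v,j}\leftarrow(1-\eta)W\operatorname{sign}(\nu_{b',\pi,j,i})f_{\mathbf x-v}(\mathbf 1_{v,i})$, where $\mathbf x-v$ is $\mathbf x$ with $v$ unlabeled.
   - (e) Set $\ell_{v,l}\leftarrow c_{v,l}-c_{v,0}$ for all $v$ and $l\in[k]$.
   - (f) Replace $u$ by the Euclidean projection of $u+\sqrt{2/(k\tau)}\,\ell/W$ onto $Q$.
3. **return** a uniformly random candidate.

The projections can be computed with exponentially small error by the ellipsoid method, and we suppress this error.

For problem (1), we combine Algorithm 2 with partial enumeration in the manner of Kulik et al. (2013). Put $\sigma=\eta^4/(16d^3)$ and $\lambda=\lceil d/(\sigma\eta)\rceil$.

**Algorithm 3** Enumerate and round

**Require:** An instance of problem (1), and a table for $\zeta=1/n$
**Ensure:** A feasible labeling

1. **for** every feasible $\mathbf x^0$ with $|U(\mathbf x^0)|\le\lambda$ **do**
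   - (a) Record $\mathbf x^0$. Put $B'_r=B_r-w^r(U(\mathbf x^0))$.
   - (b) Let $G'$ consist of the elements $v\notin U(\mathbf x^0)$ with $U(\mathbf x^0)\cup\{v\}\in\mathcal L$ and $w^r_v\le\sigma B'_r$ for all $r$.
   - (c) Let $P'$ be the polytope of the contracted matroid on $G'$, intersected with the budgets $B'_r$. Put $f'(\mathbf x)=f(\mathbf x^0\sqcup\mathbf x)$.
   - (d) Let $M$ be the largest value of $f'$ on labelings with at most one element. If $M=0$ or $G'=\emptyset$, go to the next $\mathbf x^0$.
   - (e) Set $y\leftarrow$ Learn$(f'/(nM),P')$.
   - (f) Obtain $R$ by applying Lemma 3 to $(1-\eta)|y|$. Independently give each $v\in R$ label $i$ with probability $y_{v,i}/|y_v|$. Call the result $\mathbf x$, and record $\mathbf x^0\sqcup\mathbf x$ if it is feasible.
2. **return** the best recorded labeling.

### 3.3 A construction for the analysis

Fix a labeling $\mathbf o\in Q$ and a prediction $u\in Q$ with profiles $\pi^v$. Let $o_{v,j}$ indicate that $v$ has label $j$ in $\mathbf o$. For $0\le j\le k$, define

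$$\theta_{v,j}=\pi^v_j+(1-\eta)(o_{v,j}-u_{v,j}).\tag{6}$$

By (4), $\theta_v$ is a distribution, and it gives probability at least $1-\eta$ to the label of $v$ in $\mathbf o$. Define

$$\Phi_{u,\mathbf o}(z)=F(y),\qquad\text{where }y_v=\sum_{j=0}^k\theta_{v,j}\,z_{\pi^v,j}.\tag{7}$$

This is an admissible polynomial of degree at most $n$ with values in $[0,1]$. Hence $\Phi_{u,\mathbf o}\in\mathcal P$.

The purpose of (6) is that $\theta_v-\pi^v$ is exactly proportional to $\mathbf o_v-u_v$. The rounding error is therefore paid once, through Lemma 1. It is never multiplied by the large coefficients $\nu$.

## 4 Analysis for k-submodular maximization with d knapsacks and a matroid constraint

The analysis rests on two lemmas. The first says that a table matching the threshold exists. The second applies it to the function (7).

**Lemma 6** *There is a table of value $\alpha_k$, and there is an unconstrained table of value $\beta_k$. A table of maximum value of either kind can be computed in time $n^{O(1+\log(1/\zeta))}$.*

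**Lemma 7** *Suppose that Algorithm 2 uses a table of value $a$. For every labeling $\mathbf o\in Q$, and in every iteration,*

$$(a-3\eta)f(\mathbf o)\le\sum_b\mu_bF(y^b)+\mathbb E[\langle\ell,\mathbf o-u\rangle\mid u]+\xi.\tag{8}$$

**Theorem 1** *Given a table of value $a$, Algorithm 2 runs in polynomial time. It returns $y\in Q$ such that every labeling $\mathbf o\in Q$ satisfies*

$$\mathbb EF(y)\ge(a-3\eta)f(\mathbf o)-2\eta/n.$$

*If $P=[0,1]^G$, the same holds for an unconstrained table.*

*Proof* For feasible $b$, formula (4) gives $|y^b|\le(1-\frac\eta2)|u|+\frac\eta2\zeta\mathbb 1$. Since $P$ is convex and down-closed, $y^b\in Q$. If $P=[0,1]^G$, this holds for every $b$.

The diameter of $Q$ is at most $\sqrt{2n}$, and $\|\ell\|_2\le W\sqrt{kn}$. Let $u^t$ and $\ell^t$ be the vectors used in iteration $t$. The regret bound for projected gradient ascent (Zinkevich 2003) gives, on every run,

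$$\frac1\tau\sum_{t=1}^\tau\langle\ell^t,\mathbf o-u^t\rangle\le\frac{\sqrt{2n}\cdot W\sqrt{kn}}{\sqrt\tau}\le\xi.$$

Average (8) over the iterations and take expectations to get the claimed bound. There are polynomially many iterations, and each makes at most $2n$ value queries. □

The next lemma bounds the loss in the rounding step. Let $F'$ be the multilinear extension of $f'$.

**Lemma 8** *Fix $y$ in step (f) of Algorithm 3, and count an infeasible outcome as zero. The expected value obtained in that step is at least $(1-\eta)F'(y)-\eta\,\mathrm{OPT}$.*

**Theorem 2** *For fixed $k\ge2$, $d$ and $\varepsilon>0$, problem (1) has a randomized $(\alpha_k-\varepsilon)$-approximation algorithm with polynomially many value and independence queries. It runs in polynomial time given a table that depends only on $n,k,\varepsilon$ and can be computed in time $n^{O(\log n)}$.*

*Proof* Choose $\eta\le\varepsilon/8$ and run Algorithm 3 with a table of maximum value. We may assume $\varepsilon<\alpha_k$.

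Every singleton of $G'$ is feasible together with $\mathbf x^0$. Hence $\frac1n\mathbb 1\in P'$ and $M\le\mathrm{OPT}$. Orthant submodularity gives $f'\le nM$. The call to Algorithm 2 is therefore valid. There are $n^{O(1)}$ choices of $\mathbf x^0$, so the bounds on time and queries follow from Lemma 6 and Theorem 1.

Let $\mathbf x^*$ be optimal. If $|U(\mathbf x^*)|\le\lambda$, then $\mathbf x^*$ is recorded. Otherwise, order its labeled elements greedily by marginal gain, and let $\mathbf x^0$ consist of the first $\lambda$. The greedy gains are nonincreasing, and the first $\lambda$ sum to at most $\mathrm{OPT}$. So each later element has gain at most $\mathrm{OPT}/\lambda$ on any extension of $\mathbf x^0$.

At most $d/\sigma$ of the later elements lie outside $G'$. Let $\mathbf o$ be the restriction of $\mathbf x^*$ to $G'$. Then $|\mathbf o|\in P'$ and

$$f'(\mathbf o)\ge\Big(1-\frac d{\sigma\lambda}\Big)\mathrm{OPT}\ge(1-\eta)\mathrm{OPT}.$$

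By Lemma 6 and Theorem 1,

$$\mathbb EF'(y)\ge(\alpha_k-3\eta)f'(\mathbf o)-2\eta M\ge(\alpha_k-6\eta)\mathrm{OPT}.$$

Lemma 8 now gives an expected value of at least $(\alpha_k-8\eta)\mathrm{OPT}$. □

Without constraints we may take $\zeta=1$, so the table is computed in polynomial time. Scale $f$ as in Algorithm 3, run Algorithm 2 with an unconstrained table, and draw the labels independently from $y$. This gives the following.

**Corollary 1** *For fixed $k\ge2$ and $\varepsilon>0$, unconstrained nonnegative $k$-submodular maximization has a randomized $(\beta_k-\varepsilon)$-approximation algorithm whose total running time is polynomial.*

## 5 Analysis of the thresholds

### 5.1 A matching lower bound

We adapt the symmetry gap argument of Vondrák (2013). The first step makes a balanced function depend only on $\bar z$ near the diagonal. Put $\rho(z)=\|z-\iota\bar z\|_2$.

**Lemma 9** *Let $\Phi$ be balanced and admissible, with $\rho(z^*)>0$, and let $\delta>0$. There are $\rho_0>0$ and an admissible function $\Phi'$ such that:*

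1. *$\Phi'(z^*)\ge\Phi(z^*)$ and $\Phi'\le\|\Phi\|_\infty+\delta q$;*
2. *the sums in (A3) are at least $\delta$;*
3. *$\Phi'(z)=\Phi(\iota\bar z)+\delta q(z)$ whenever $\rho(z)\le\rho_0$.*

**Theorem 3** *For every $k\ge2$ and $\varepsilon>0$ there are constants $D$ and $c>0$ such that the following holds for infinitely many $n$. No randomized algorithm with at most $e^{cn}$ value queries achieves $\alpha_k+\varepsilon$ under all partition matroids with $D$ parts. The same holds for the ratio $\beta_k+\varepsilon$ without constraints. Both statements remain true if $f(\mathbf 0)=0$ is required.*

*Proof* We may assume $\alpha_k+\varepsilon\le1$. Choose a balanced admissible $\Phi$ with $\Phi(z^*)=1$ and $\Phi(\iota b)\le\alpha_k+\varepsilon/3$ for all feasible $b$. The point $\overline{z^*}$ is feasible, so $z^*$ is not on the diagonal. Apply Lemma 9 with $\delta$ so small that $\delta q\le\varepsilon/3$.

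Let $h$ be a large multiple of the denominators of the profiles. The ground set has one part $G_\pi$ of size $h$ and capacity $|\pi|h$ for each $\pi$, so $n=Dh$. Split $G_\pi$ uniformly at random into sets $G_{\pi,j}$ of sizes $\pi_jh$. Define

$$z(\mathbf x)_{\pi,j,i}=\frac{|X_i\cap G_{\pi,j}|}{\pi_jh},\qquad f(\mathbf x)=\Phi'(z(\mathbf x)).\tag{9}$$

By (A2), $f$ is orthant submodular. Two marginal gains of an element of $G_{\pi,j}$ sum to at least $\delta/(\pi_jh)-O(h^{-2})$, because $\nabla\Phi'$ is Lipschitz. So $f$ is $k$-submodular for large $h$.

We then reset $f(\mathbf 0)$ to $0$. This only increases the marginal gains at $\mathbf 0$, so both properties are kept. The labeling that gives label $j$ to every $G_{\pi,j}$ is feasible and has value at least $1$.

The vector $\bar z(\mathbf x)$ has entries $|X_i\cap G_\pi|/h$ and does not depend on the random split. Neither does the function

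$$f_0(\mathbf x)=\Phi(\iota\bar z(\mathbf x))+\delta q(z(\mathbf x))\quad(\mathbf x\ne\mathbf 0),\qquad f_0(\mathbf 0)=0.$$

For a fixed $\mathbf x$, Hoeffding's inequality for sampling without replacement gives

$$\Pr[f(\mathbf x)\ne f_0(\mathbf x)]\le\Pr[\rho(z(\mathbf x))>\rho_0]\le2N\exp(-2ph\rho_0^2/N).$$

Fix the random choices of an algorithm and run it on $f_0$. Its queries and its output do not depend on the split. For small $c$, a union bound shows that with probability $1-o(1)$ the functions $f$ and $f_0$ agree on all of them. In that event the algorithm returns the same labeling on $f$. This labeling is feasible, so its value is at most $\alpha_k+2\varepsilon/3$.

Since $\Phi'$ is bounded, the expected output value is at most $\alpha_k+2\varepsilon/3+o(1)$. Some split therefore gives a ratio below $\alpha_k+\varepsilon$. For $\beta_k$, omit the capacities and use the second infimum in (3). □

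**Corollary 2** *Suppose that for every fixed $D$, some algorithm with $2^{o(n)}$ queries has ratio $\alpha$ under partition matroids with $D$ parts. Then the algorithm of Theorem 2 has ratio at least $\alpha-\varepsilon$ for problem (1). Moreover,*

$$\tfrac12\le\alpha_k\le\beta_k\le\tfrac k{2k-1},\qquad\alpha_2=\beta_2=\tfrac12.$$

*Proof* Theorem 3 gives $\alpha\le\alpha_k$, which proves the first claim.

A partition matroid with $D$ parts is a system of $D$ knapsacks. Chen et al. (2026b) achieve $1/2-\varepsilon$ with polynomially many queries, for nonnegative $k$-submodular functions with $k\ge2$ and any fixed number of knapsacks. Hence $\alpha_k\ge1/2$.

Chen (2026) shows that a fixed ratio above $k/(2k-1)$ needs exponentially many queries without constraints. So Corollary 1 gives $\beta_k\le k/(2k-1)$. The example in Sect. 2.3 gives $\beta_2\le1/2$. □

### 5.2 Computing the unconstrained threshold

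Definition 2 ranges over functions of arbitrarily many variables. In the unconstrained case, one finite linear program approximates it.

**Theorem 4** *There is an algorithm that, given $k\ge2$ and a rational $\varepsilon>0$, computes $\beta_k$ within additive error $\varepsilon$.*

*Proof* Take $\zeta=1$, so that the set $\Pi$ of Sect. 3.1 depends only on $k$ and $\eta$. Let $a_n$ be the maximum value of an unconstrained table. By Lemma 6, $a_n\ge\beta_k$. We show that $a_n\le\beta_k+15\eta$ for some $n$ computable from $k$ and $\eta$.

*Step 1: bounding the dimension.* Choose a balanced admissible $\Phi_0$, over some set of profiles $\omega$, with $\Phi_0(z^*)=1$ and diagonal values at most $\beta_k+\eta\le2$. Let $\pi(\omega)$ be the output of Algorithm 1 on $\omega$. As in (6) and (7), put

$$\theta_{\omega,j}=\pi(\omega)+(1-\eta)(\mathbf e_j-\omega),$$

and substitute $\sum_{l=0}^k\theta_{\omega,j,l}\,z_{\pi(\omega),l}$ for the block $(\omega,j)$ of $\Phi_0$. The result $\Phi_1$ is admissible over $\Pi$ and obeys the same diagonal bound. It is balanced because $\sum_j\omega_j\theta_{\omega,j}=\pi(\omega)$. Lemma 1 gives $\Phi_1(z^*)\ge1-3\eta$.

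Let $z^0=\mathbb 1/(2k)$, which is a diagonal point. For every $z$, the point $z^0$ is the midpoint of a segment with nonnegative direction that starts at $z/(2k)$ and stays in $\Delta^T$. Concavity and (A1) give

$$\Phi_1(z)\le2k\,\Phi_1(z/(2k))\le4k\,\Phi_1(z^0)\le8k.$$

*Step 2: bounding the derivatives.* Put

$$\Phi_2(z)=\int_1^2\Phi_1\big((1-3\eta)z+t\eta\mathbb 1/k\big)\,dt.$$

This function is balanced and admissible, and obeys the same upper bounds as $\Phi_1$. Lemma 1 gives $\Phi_2(z^*)\ge1-12\eta$.

From each argument of $\Phi_1$ in the integral, one can move by $\eta/k$ in both directions of every coordinate. By concavity, the partial derivatives of $\Phi_1$ there are at most $8k^2/\eta$ in absolute value. Integrating along $\mathbb 1$ shows that each row sum of the Hessian of $\Phi_2$ is at least $-16k^3/\eta^2$. The entries are nonpositive, so each obeys the same bound.

*Step 3: testing the table.* Apply Lemma 9 and (9) to $\Phi_2$, with $\delta q\le\eta$ and any fixed split. By Step 2, all constants in these constructions are computable from $k$ and $\eta$. For large $h$ we obtain a $k$-submodular $f$ on $n=Dh$ elements with $0\le f\le9k$. Define $\Phi_3(z)=F(y)$, where $y_v=z_{\pi,j}$ for $v\in G_{\pi,j}$. Then $\Phi_3/(9k)\in\mathcal P$.

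At a diagonal point, labels are independent and identically distributed within each part. Hence $\rho(z(\mathbf x))\le\rho_0/2$ except with probability $e^{-\Omega(n)}$. For large $n$, the value and the marginal gains of $f$ at such $\mathbf x$ equal those of $f_0$, which is symmetric within each part. So the defect of $\Phi_3$ is $e^{-\Omega(n)}$, and its diagonal values are at most $\beta_k+2\eta+e^{-\Omega(n)}$. Now (5) gives

$$(1-12\eta)a_n\le\beta_k+2\eta+(W+1)e^{-\Omega(n)}+9k\eta/n.$$

Since $W$ is polynomial in $n$, the last two terms sum to at most $\eta$ for a computable $n$. □

### 5.3 Three labels

For $k\ge5$, the results of Aggarwal (2026) and Chen (2026) show that the unconstrained thresholds with and without monotonicity coincide. We show that they differ for $k=3$.

The construction hides two labels by a one-sided tangent extension, a device also present in the kernel of Chen (2026). The third label is never part of the hidden solution. It enters through a perspective transform and has just enough value to keep pairwise monotonicity.

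**Theorem 5** *Let $S=\sum_{j\ge0}(-1/2)^j/(3j+2)$. Then*

$$\alpha_3\le\beta_3\le\frac2{3S}-1<0.576.$$

*Proof* On $[0,1)$ define

$$\psi(x)=(1-x)^{-1/3}(2+x)^{-2/3},\qquad V(x)=\int_x^1(y-x)\psi(y)\,dy.$$

Then $V\ge0$, $V'\le0$ and $V''=\psi$. Moreover,

$$\psi'(x)=\frac{x\,\psi(x)}{(1-x)(2+x)}\ge0,\qquad\frac d{dx}\big[(1-x)(2+x)\psi(x)\big]=-(1+x)\psi(x).$$

These two facts give

$$-V'(x)\ge(1-x)\psi(x),\qquad V(x)-(1+x)V'(x)=(1-x)(2+x)\psi(x).\tag{10}$$

For $r,s\ge0$ with $r+s<1$, put $g=\max\{r-s,0\}$ and $x=r+s-g$. Note that $0\le g\le1-x$. Define

$$\Theta(r,s)=V(x)+gV'(x),\qquad\varphi(r,s,t)=V(0)-(1-t)\,\Theta\Big(\frac r{1-t},\frac s{1-t}\Big),$$

where $\varphi$ is defined for $r,s,t\ge0$ with $r+s+t<1$. Since $\Theta\le V(0)$, we have $\varphi\ge0$.

We next check the second derivatives. The gradient of $\Theta$ is $(V'(x),\,V'(x)+2g\psi(x))$, which is continuous across $r=s$. For $r<s$, all second derivatives of $\Theta$ equal $\psi(x)$. For $r>s$, they are

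$$\Theta_{rr}=0,\qquad\Theta_{rs}=2\psi(x),\qquad\Theta_{ss}=4g\psi'(x).$$

All of these are nonnegative. The Hessian of $\varphi$ is

$$-\frac1{1-t}\,J^{\mathsf T}(\nabla^2\Theta)J,\qquad J=\begin{pmatrix}1&0&r/(1-t)\\0&1&s/(1-t)\end{pmatrix},$$

so its entries are nonpositive.

We now check the pair sums. Evaluate $x$ and $g$ at $(r/(1-t),s/(1-t))$. Then

$$\varphi_r=-V'(x),\qquad\varphi_s=-V'(x)-2g\psi(x),\qquad\varphi_t=V(x)-xV'(x)-xg\psi(x).$$

By (10),

$$\varphi_r+\varphi_s\ge2(1-x-g)\psi(x)\ge0,$$
$$\varphi_r+\varphi_t\ge\varphi_s+\varphi_t=(2+x)(1-x-g)\psi(x)\ge0.$$

Take the single profile $(0,\frac12,\frac12,0)$. With the notation of Sect. 2.3, put

$$r=\frac{z_{1,1}+z_{2,2}}2,\qquad s=\frac{z_{1,2}+z_{2,1}}2,\qquad t=\frac{z_{1,3}+z_{2,3}}2.$$

For $0<\gamma<1$ let $\Phi(z)=\varphi(\gamma r,\gamma s,\gamma t)$. The factor $\gamma$ keeps the arguments away from the singularities, so $\nabla\Phi$ is Lipschitz. The two block gradients are

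$$\tfrac\gamma2(\varphi_r,\varphi_s,\varphi_t)\qquad\text{and}\qquad\tfrac\gamma2(\varphi_s,\varphi_r,\varphi_t).$$

Hence $\Phi$ is admissible.

On the diagonal, $r=s$ and $g=0$. There the two block gradients agree, so $\Phi$ is balanced, and $\Phi\le V(0)$. At the hidden solution, $\Phi(z^*)=\gamma|V'(0)|$. Letting $\gamma\to1$ gives

$$\beta_3\le V(0)/|V'(0)|.$$

By (10), $V(0)+|V'(0)|=2^{1/3}$. The substitution $w^3=(1-y)/(2+y)$ gives

$$|V'(0)|=\int_0^1\psi(y)\,dy=\int_0^{2^{-1/3}}\frac{3w\,dw}{1+w^3}=3\cdot2^{-2/3}S.$$

Thus $V(0)/|V'(0)|=2/(3S)-1$. The first ten terms of the alternating series show that $S>0.42303$, which gives the numerical bound. □

Together with the algorithm of Oshima (2021) and Theorem 3, this places $\beta_3$ between $0.5615$ and $0.576$.

## 6 Conclusions

For every fixed $k\ge2$, we characterized the value-oracle threshold of nonnegative $k$-submodular maximization with one matroid and a fixed number of knapsacks. It equals the threshold for partition matroids. Without constraints, the threshold is computable and is approached in polynomial time. For three labels it lies strictly below the monotone threshold.

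Three questions are not settled here. First, the table for the constrained problem takes quasi-polynomial time, because predictions occupy logarithmically many scales. We do not know how to make this step polynomial. Second, we give no closed form for $\beta_3$, $\beta_4$, or $\alpha_k$ with $k\ge3$, and we do not decide whether $\beta_4=4/7$. Third, Theorem 1 applies to the fractional relaxation of any number of matroids, but our rounding is lossless only for one.

## Appendix

**Proof of Lemma 1:**

Let $O$ be the set of blocks with nonzero label in $\mathbf o$. For $t\in O$ with label $j$, write

$$\theta_t=p_t\mathbf e_j+\sum_{i\in[k]\setminus\{j\}}\theta_{t,i}(\mathbf e_i+\mathbf e_j).$$

Then $1-2\eta\le p_t\le1$. Let $y$ have the blocks $p_t\mathbf e_j$ on $O$ and zero elsewhere. Let $y'$ agree with $\theta$ outside $O$ and be zero on $O$.

By (A3), $\Phi(\theta)\ge\Phi(y+y')$. The function $s\mapsto\Phi(y+sy')$ is concave and nonnegative on $[0,1/\eta]$, so $\Phi(y+y')\ge(1-\eta)\Phi(y)$.

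Number the blocks of $O$ so that $p_1\ge\dots\ge p_h$, and put $p_0=1$ and $p_{h+1}=0$. Let $\mathbf o^t$ be the restriction of $\mathbf o$ to the first $t$ blocks. Add the blocks of $y$ one at a time. By (A2),

$$\Phi(y)\ge\Phi(0)+\sum_{t=1}^hp_t\big[\Phi(\mathbf o^t)-\Phi(\mathbf o^{t-1})\big]=\sum_{t=0}^h(p_t-p_{t+1})\Phi(\mathbf o^t)\ge(1-2\eta)\Phi(\mathbf o).$$

Finally, $(1-\eta)(1-2\eta)\ge1-3\eta$. □

**Proof of Lemma 4:**

Let $s=\sum_\pi|\bar z_\pi|\in[0,D]$, and put

$$q=1+\frac{(2D+1)s-s^2}{p^2}.$$

Then $1\le q\le1+(D^2+D)/p^2\le3D^2/p^2$. The first partial derivatives are $\pi_j(2D+1-2s)/p^2\ge1$. The second partial derivatives are $-2\pi_j\pi'_{j'}/p^2\le-2$. □

**Proof of Lemma 5:**

There are at most $1+\log_2(1/\zeta)$ values of $s$. Since $u_i\le s$, each of them yields at most $(4k/\eta+1)^k$ profiles.

For $i\in[k]$, we have $\pi_i>(1-\eta)u_i$ and $\pi_i\ge\eta s/(4k)\ge\eta\zeta/(4k)$. Moreover,

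$$|\pi|\le(1-\eta)|u|+\eta s/4.$$

With $s\le1$, this gives $\pi_0\ge(1-\eta)u_0+3\eta/4$. With $s\le2(|u|+\zeta)$, it gives the second inequality in (4). □

**Proof of Lemma 6:**

We treat $\alpha_k$. For $\beta_k$, drop the word "feasible" throughout.

Put $\kappa=\Lambda\sqrt N/H$, so that $\kappa\le1/2$ and $A\kappa\le\xi$. Rounding all coordinates down moves a point of $\Delta^T$ or $\Delta^\Pi$ to a grid point at distance at most $\sqrt N/H$, and it preserves feasibility. By Lemma 2, it changes a polynomial $R$ of degree at most $n$ by at most $\kappa\|R\|_\infty$. Hence

$$\|R\|_\infty\le2\max_{\text{grid}}|R|.\tag{11}$$

Let $\Phi\in\mathcal P$. By (11), $\|\Phi\|_\infty\le2$, so $\mathcal P$ is a bounded polytope in the space of coefficients. By Lemma 2, the first partial derivatives of $\Phi$ are bounded by $2\Lambda$ and the second by $2\Lambda^2$. Therefore $\Phi$ violates each of (A1)–(A3) by at most $2\Lambda^2\kappa$ on $\Delta^T$.

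Let $\omega$ be the largest absolute value of a coordinate of the defect of $\Phi$ at a grid point. Define

$$R(z)=\sum_{(\pi,j)\in T}\langle E_{\pi,j}\Phi(\bar z),z_{\pi,j}\rangle.$$

This is a polynomial of degree at most $n$. Applying (11) to the defect gives $\|R\|_\infty\le2N\omega$.

By (2), $\sum_jE_{\pi,j}\Phi$ vanishes identically for each $\pi$. It follows that $R(\iota b)=0$. It also follows that, at $z=\iota b$, the terms obtained by differentiating $R$ through $\bar z$ cancel. So $\nabla_{\pi,j}R(\iota b)=E_{\pi,j}\Phi(b)$. Thus $R$ has the same defect as $\Phi$, and $\Phi-R$ is balanced.

By Lemma 2, $\Phi-R$ violates each of (A1)–(A3) by at most

$$\delta=2\Lambda^2(\kappa+N\omega).$$

By Lemma 4, $\Phi^\circ=\Phi-R+\delta q$ is admissible and balanced. Since $\delta\ge\|R\|_\infty$, we have $\Phi^\circ(z^*)\ge\Phi(z^*)$. Definition 2 now gives

$$\alpha_k\Phi(z^*)\le\max_{b\text{ feasible}}\Phi^\circ(\iota b)\le\max_{b\text{ feasible grid point}}\Phi(\iota b)+2\kappa+\frac{3D^2\delta}{p^2}.$$

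The last two terms sum to at most $4D^2\delta/p^2=A\kappa+W\omega\le\xi+W\omega$. In other words,

$$\min_{\Phi\in\mathcal P}\ \max_{\mu,\ \|\nu\|_1\le W}\Big[\sum_b\mu_b\Phi(\iota b)+\sum_{b,\pi,j}\langle\nu_{b,\pi,j},E_{\pi,j}\Phi(b)\rangle-\alpha_k\Phi(z^*)\Big]\ge-\xi.$$

The bracket is affine in $\Phi$ and affine in $(\mu,\nu)$, and both range over nonempty bounded polytopes. The minimax theorem gives a single pair $(\mu,\nu)$ that satisfies (5) with $a=\alpha_k$.

The polytope $\mathcal P$ has $(n+H)^{O(N)}$ variables and explicit rational inequalities. By linear programming duality, (5) holds exactly when suitable nonnegative multipliers for these inequalities exist. That condition is linear in $a,\mu,\nu$ and the multipliers. Maximizing $a$ is therefore a linear program of size $(n+H)^{O(N)}=n^{O(1+\log(1/\zeta))}$. □

**Proof of Lemma 7:**

Let $\Phi=\Phi_{u,\mathbf o}$. By (7) and Lemma 1,

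$$\Phi(z^*)=F(\theta)\ge(1-3\eta)f(\mathbf o),\qquad\Phi(\iota b)=F(y^b).$$

The chain rule and (6) give

$$E_{\pi,j}\Phi(b)=\sum_{v:\pi^v=\pi}(\theta_{v,j}-\pi_j)\nabla_vF(y^b)=(1-\eta)\sum_{v:\pi^v=\pi}(o_{v,j}-u_{v,j})\nabla_vF(y^b).$$

Steps (c) and (d) of Algorithm 2 give

$$\mathbb E[c_{v,j}\mid u]=(1-\eta)\sum_b\langle\nu_{b,\pi^v,j},\nabla_vF(y^b)\rangle.$$

Therefore

$$\sum_{b,\pi,j}\langle\nu_{b,\pi,j},E_{\pi,j}\Phi(b)\rangle=\sum_v\sum_{j=0}^k(o_{v,j}-u_{v,j})\,\mathbb E[c_{v,j}\mid u]=\mathbb E[\langle\ell,\mathbf o-u\rangle\mid u].$$

The last equality uses $\sum_{j=0}^k(o_{v,j}-u_{v,j})=0$. Substitute these expressions into (5) and use $a\le1$. □

**Proof of Lemma 8:**

Draw the labels of all elements before drawing $R$. Once the labels are fixed, $f'$ is a nonnegative submodular function of $R$. Lemma 3 and concavity along rays give

$$\mathbb Ef'(\mathbf x)\ge F'((1-\eta)y)\ge(1-\eta)F'(y).$$

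It remains to bound the contribution of infeasible outcomes. Put $Y_r=w^r(R)/B'_r$, with $Y_r=0$ if $B'_r=0$, and put $Y=\sum_rY_r$. Then $\mathbb EY_r\le1-\eta$. Negative correlation gives $\operatorname{Var}Y_r\le\sigma$. By Chebyshev's inequality, some budget is violated with probability at most $d\sigma/\eta^2$. Also $\mathbb EY_r^2\le2$, so $\mathbb E(2Y+1)^2\le16d^2$.

Each element contributes at most $d\sigma\le1/2$ to $Y$. Hence $R$ splits into at most $2Y+1$ sets that each contribute at most $1$. Each of these sets is feasible together with $\mathbf x^0$. A nonnegative submodular function is subadditive, so $f'(\mathbf x)\le(2Y+1)\mathrm{OPT}$.

By the Cauchy–Schwarz inequality, infeasible outcomes contribute at most

$$4d\sqrt{d\sigma/\eta^2}\ \mathrm{OPT}=\eta\,\mathrm{OPT}$$

to $\mathbb Ef'(\mathbf x)$. □

**Proof of Lemma 9:**

The function $\Psi(z)=\Phi(\iota\bar z)$ is admissible. Put $\Gamma=\Phi-\Psi$. On the diagonal $\Gamma=0$, and $\nabla\Gamma$ equals the defect of $\Phi$, which is zero. Since $\nabla\Gamma$ is Lipschitz,

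$$\nabla\Gamma=O(\rho),\qquad\Gamma=O(\rho^2).$$

In this proof, the implied constants depend only on $\Pi$ and the Lipschitz constant of $\nabla\Phi$.

Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For $K\ge1$ put

$$\chi(z)=\chi_0\Big(\frac1K\ln\frac{\rho(z)}{\rho(z^*)}\Big),\qquad\rho_0=e^{-K}\rho(z^*),$$

with $\chi=0$ on the diagonal. Then $\chi=0$ for $\rho\le\rho_0$, and $\chi(z^*)=1$. Since $\rho$ is the Euclidean norm of a linear map,

$$\nabla\chi=O\Big(\frac1{K\rho}\Big),\qquad\nabla^2\chi=O\Big(\frac1{K\rho^2}\Big).$$

Let $\Theta=\Psi+\chi\Gamma=(1-\chi)\Psi+\chi\Phi$. Then $0\le\Theta\le\|\Phi\|_\infty$, and almost everywhere

$$\nabla\Theta=(1-\chi)\nabla\Psi+\chi\nabla\Phi+\Gamma\nabla\chi,$$
$$\nabla^2\Theta=(1-\chi)\nabla^2\Psi+\chi\nabla^2\Phi+\Gamma\nabla^2\chi+\nabla\chi\,\nabla\Gamma^{\mathsf T}+\nabla\Gamma\,\nabla\chi^{\mathsf T}.$$

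All terms that contain $\Gamma$ are $O(1/K)$. For large $K$, the function $\Theta$ therefore violates (A2) and (A3) by at most $\delta$. By Lemma 4, $\Phi'=\Theta+\delta q$ is admissible, and its sums in (A3) are at least $-\delta+2\delta=\delta$. Properties 1 and 3 follow from the bounds on $\Theta$ and the values of $\chi$. □

## References

Aggarwal V (2026) Geometry-dependent approximation for non-monotone k-submodular maximization. arXiv:2610.04049

arXiv:2612.50790. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. Preprint

Calinescu G, Chekuri C, Pál M, Vondrák J (2011) Maximizing a monotone submodular function subject to a matroid constraint. SIAM J Comput 40(6):1740–1766

Chekuri C, Vondrák J, Zenklusen R (2010) Dependent randomized rounding via exchange properties of combinatorial structures. In: Proceedings of FOCS, pp 575–584. See also arXiv:0909.4348

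Chen S (2026) A tight oracle threshold for k-submodular maximization. arXiv:2610.26677

Chen S, Chen S, Gao S, Jiang Z, Wang C, Yang W (2026a) Beyond 1/3-approximation: random greedy for constrained k-submodular maximization. arXiv:2609.15677

Chen S, Gao S, Jiang Z, Yang W (2026b) A combinatorial (1/2−ε)-approximation for k-submodular maximization under multiple knapsacks. arXiv:2610.24505

Feige U, Mirrokni VS, Vondrák J (2011) Maximizing non-monotone submodular functions. SIAM J Comput 40(4):1133–1153

Huber A, Kolmogorov V (2012) Towards minimizing k-submodular functions. In: Proceedings of ISCO, pp 451–462

Iwata S, Tanigawa S, Yoshida Y (2016) Improved approximation algorithms for k-submodular function maximization. In: Proceedings of SODA, pp 404–413

Kulik A, Shachnai H, Tamir T (2013) Approximations for monotone and nonmonotone submodular maximization with knapsack constraints. Math Oper Res 38(4):729–739

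Oshima H (2021) Improved randomized algorithm for k-submodular function maximization. SIAM J Discret Math 35(1):1–22

Pedramfar M, Aggarwal V (2024) From linear to linearizable optimization: a novel framework with applications to stationary and non-stationary DR-submodular optimization. In: Proceedings of NeurIPS

Raghavendra P (2008) Optimal algorithms and inapproximability results for every CSP? In: Proceedings of STOC, pp 245–254

Sviridenko M (2004) A note on maximizing a submodular set function subject to a knapsack constraint. Oper Res Lett 32(1):41–43

Vondrák J (2013) Symmetry and approximability of submodular maximization problems. SIAM J Comput 42(1):265–304

Wang Z, Wang Y, Yang W (2026) An analytic 0.48-approximation for non-monotone k-submodular maximization under a matroid constraint. arXiv:2610.20140

Ward J, Živný S (2016) Maximizing k-submodular functions and beyond. ACM Trans Algorithms 12(4):47

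Wilhelmsen DR (1974) A Markov inequality in several dimensions. J Approx Theory 11:216–220

Yu K, Li M, Zhou Y, Liu Q (2023) On maximizing monotone or non-monotone k-submodular functions with the intersection of knapsack and matroid constraints. J Comb Optim 45:93

Zhou H, Huang L, Wang B (2025) Improved approximation algorithms for k-submodular maximization via multilinear extension. In: Proceedings of ICLR

Zinkevich M (2003) Online convex programming and generalized infinitesimal gradient ascent. In: Proceedings of ICML, pp 928–936
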